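# THE LEAST TRIMMED SQUARES ON A VANISHING FRACTION OF THE DATA

Claude

*Autonomous unpublished manuscript*

## Consistency and Limit Distributions

The least trimmed squares estimator is studied when it retains only $h=o(n)$ of $n$ observations. The dimension is fixed, the regressors are i.i.d., bounded and not concentrated near hyperplanes through the origin, and the error density is symmetric and unimodal with nonzero curvature at the mode. The estimator is consistent if and only if $h\to\infty$, however slowly. Its limit distribution is found in every regime, with transitions at $h\asymp\log n$ and $h\asymp n^{4/5}$. For normal errors it is asymptotically distributed as least squares on $h$ observations exactly when $h=o(\log n)$.

*Keywords:* least trimmed squares, small coverage, consistency, asymptotic normality, Poisson approximation

*AMS Subject Classification:* 62J05, 62F12, 62F35, 60G70

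## INTRODUCTION AND NOTATIONS

The least trimmed squares (LTS) of Rousseeuw [12] have a well-developed asymptotic theory; see Víšek [17, 18], Čížek [6], Zuo [19] and Berenguer-Rico and Nielsen [4]. In this theory the number $h$ of retained observations is of the order of the sample size $n$.

Víšek [17, equation (22)] represents LTS as ordinary least squares on $h$ selected observations, and suggests that it may therefore behave like least squares on a sample of size $h$. We ask how far this is literally true. Least squares on $h$ observations are consistent once $h\to\infty$, and their accuracy $h^{-1/2}$ does not depend on $n$. Do these properties survive when the $h$ observations are the best-fitting ones among many more? We have not found this question treated in the literature.

Consider the model
$$Y_i=x_i^{\mathrm T}\beta^0+e_i,\qquad i=1,\dots,n,\tag{1}$$
with $\beta^0\in R^p$ and $p$ fixed. Let $r_i(\beta)=Y_i-x_i^{\mathrm T}\beta$, and let $r^2_{(i)}(\beta)$ be the squared residuals in increasing order.

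**Definition 1.** For $p<h\le n$, the estimator $\tilde\beta=\tilde\beta^{(\mathrm{LTS},n,h)}$ minimizes over $R^p$ the function
$$\rho(\beta)=\sum_{i=1}^h r_{(i)}^2(\beta).\tag{2}$$

Put $v(\beta)=\sqrt{r^2_{(h)}(\beta)}$ and $T_v(\beta)=\sum_i(v^2-r_i^2(\beta))_+$. We have $T_v(\beta)\ge\sum_{i\le h}(v^2-r_{(i)}^2(\beta))$, with equality at $v=v(\beta)$. Hence
$$\rho(\beta)=\max_{v\ge0}\{hv^2-T_v(\beta)\},\tag{3}$$
and $v(\beta)$ attains the maximum.

**Assumptions $\mathcal A$**

The pairs $(x_i,e_i)$ are i.i.d., and $x_i$ is independent of $e_i$. The law $\mu$ of $x_1$ is supported in a ball $\|x\|\le B$, and
$$\mu\{|x^{\mathrm T}a|\le t\}\le C_0t\qquad\text{for all }\|a\|=1,\ t>0.\tag{4}$$
The density $f$ of $e_1$ is symmetric, nonincreasing on $R^+$ and twice continuously differentiable near zero. With $f_0=f(0)$, we have $\kappa=-f''(0)/f_0>0$.

**Remark 1.** Condition (4) allows an intercept together with bounded regressors having a bounded joint density. It excludes zero-one dummy variables. It implies that $Q=\mathsf Ex_1x_1^{\mathrm T}$ is regular and that any $p$ of the $x_i$ are a.s. linearly independent. Unlike [17], we use random regressors, and we need neither moments of $e_1$ nor a compact parameter set.

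Assumptions $\mathcal A$ hold throughout, and $p<h=o(n)$. In the rows of the following table marked "normal", we prove
$$\sqrt{\kappa m}\,(\tilde\beta-\beta^0)\to_{\mathcal D}N(0,Q^{-1}).\tag{5}$$

| Range of $h$ | Limit law | Effective sample size $m$ |
|---|---|---|
| fixed | explicit density | |
| $1\ll h\ll\log n$ | normal | $h$ |
| $h\sim c\log n$ | normal | an explicit fraction of $h$ |
| $\log n\ll h\ll n^{4/5}$ | normal | $\sqrt{\tfrac53\,ph\log(nh^{-5/4})}$ |
| $h\sim cn^{4/5}$ | minimizer of a Gaussian field with drift, at rate $n^{-1/5}$ | |
| $n^{4/5}\ll h\ll n$ | normal | $\kappa h^3/(12f_0^2n^2)$ |

One formula covers all four normal regimes. In each of them $\hat m/m\to1$ in probability, where
$$\hat m=h-2n\,\hat u f(\hat u),\qquad \hat u=v(\tilde\beta).\tag{6}$$

**Remark 2.** The constant $1-\alpha-2u_\alpha f(u_\alpha)$, where $u_\alpha$ is the upper $\alpha$-quantile of $|e_1|$, governs the proof of Lemma 3 in [17]. The quantity $\hat m/n$ is this constant with $1-\alpha=h/n$ and with the fitted half-width $\hat u$ in place of $u_\alpha$. For $h\ll n^{4/5}$ the replacement changes its order of magnitude.

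For small $h/n$, LTS is related to the estimators of the mode of Chernoff [5] and Venter [16], and to modal regression (Kemp and Santos Silva [9]). Our results from $n^{4/5}$ upwards parallel those of Eddy [7] and Romano [11] for kernel estimators of the mode, and use standard methods.

The main work concerns $h\to\infty$ with $h=o(n^{4/5})$. There the error of $\tilde\beta$ is much larger than the width of the fitted band, and many distant local minima compete. Regression bands cross one another, so even distant minima are dependent. We borrow three general ideas: counting clumps (Aldous [1]), exponential change of measure for scan statistics (Siegmund and Yakir [13]), and coupling in Poisson approximation (Barbour, Holst and Janson [3]).

For an $h$-subset $H$ of the observations, let $\hat\beta_H$ be its least squares estimate and $\rho_H$ its residual sum of squares. Every local minimum of $\rho$ is some $\hat\beta_H$, with value $\rho_H$. By Remark 1, each $\hat\beta_H$ has a density, each $\rho_H$ has a continuous distribution, and the $\rho_H$ are a.s. distinct. In particular, $\tilde\beta$ is a.s. unique.

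By equivariance we take $\beta^0=0$ and $Q=I_p$ in the proofs. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$. All proofs also apply along subsequences.

## LEAST TRIMMED SQUARES WITH FIXED $h$

Here we use a Poisson limit for $U$-statistics, in the manner of Silverman and Brown [14].

**Theorem 1.** Let Assumptions $\mathcal A$ hold and let $h>p$ be fixed. Then $\tilde\beta-\beta^0$ converges in distribution to the law with density proportional to
$$g_h(t)=\mathsf E\Big[\det\Big(\sum_{i=1}^hx_ix_i^{\mathrm T}\Big)^{1/2}\prod_{i=1}^hf(x_i^{\mathrm T}t)\Big].$$

P r o o f. Put $k=h-p$, and let $\omega_k$ be the volume of the unit ball of $R^k$. Write $e_H=X_Ht+r$, with $r$ orthogonal to the columns of $X_H$. Then
$$P(\hat\beta_H\in A,\ \rho_H\le\varepsilon^2\mid X_H)=\det(X_H^{\mathrm T}X_H)^{1/2}\int_A\int_{\|r\|\le\varepsilon}\prod_{i\in H}f(x_i^{\mathrm T}t+r_i)\,dr\,dt.\tag{7}$$
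The function $\bar f(y)=\sup_{|r|\le1}f(y+r)$ is bounded and integrable. By the Cauchy–Binet formula, the square root in (7) is at most the sum of the absolute $p\times p$ minors of $X_H$. Changing variables separately for each minor gives
$$\det(X_H^{\mathrm T}X_H)^{1/2}\int\prod_{i\in H}\bar f(x_i^{\mathrm T}t)\,dt\le C.$$
So (7) is at most $C\varepsilon^k$ for $\varepsilon\le1$. By dominated convergence, its expectation is $\omega_k\varepsilon^k(\int_Ag_h+o(1))$ as $\varepsilon\to0$.

Consider the points $(\hat\beta_H,\ \omega_k\binom nh\rho_H^{k/2})$ whose second coordinate is at most a fixed $z$. This corresponds to $\varepsilon\asymp n^{-h/k}$. Discard those $H$ for which some $p\times p$ minor is smaller than $1/\log n$ in absolute value. The expected number of discarded points tends to zero.

Let two remaining sets $H\ne H'$ share $j\ge1$ indices. Choose a $p$-subset $G\subset H'$ that contains, or is contained in, $H\cap H'$. If $\rho_{H'}\le\varepsilon^2$, then each $e_i$ with $i\in H'\setminus(H\cup G)$ lies within $C\varepsilon\log n$ of $x_i^{\mathrm T}X_G^{-1}e_G$. The expected number of such pairs of points is therefore at most
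$$Cn^{h-j}(\varepsilon\log n)^{h-\max(j,p)}.$$
This tends to zero, because $\varepsilon^k\asymp n^{-h}$ and $n\varepsilon\asymp n^{-p/k}$. The sum of the products of marginal probabilities over intersecting pairs is $O(1/n)$.

By Lemma A.2 and the criterion of means and void probabilities [8, Chapter 16], the points converge to a Poisson process with intensity $g_h(t)\,dt\,dz$. The means converge also for $A=R^p$, so no mass escapes in $t$. The estimator is the first coordinate of the lowest point, and the theorem follows. □

## ASYMPTOTIC NORMALITY BELOW $n^{4/5}$

In this section $h\to\infty$ and $L=\log(nh^{-5/4})\to\infty$. For $\theta>0$ put
$$J(\theta)=\int_0^1e^{\theta(1-t^2)}dt,\qquad\eta(\theta)=1-\frac1{J(\theta)},\qquad\iota(\theta)=\theta-\tfrac32\eta(\theta).$$
From now on $\theta$ is the smallest positive root of $h\,\iota(\theta)=p(L+\theta)$, and
$$\eta=\eta(\theta),\qquad m=h\eta,\qquad\ell=h\eta^2,\qquad I=h\,\iota(\theta).\tag{8}$$

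**Assertion 1.** We have $\ell\asymp\min(h,L)\to\infty$, $\ell\le m\le\frac23h\theta$, $I\ge c\ell$ and $\theta=o(I)$. Moreover:

* if $h/\log n\to0$, then $m\sim h$;
* if $h/\log n\to c_0\in(0,\infty)$, then $m/h\to\eta(\iota^{-1}(p/c_0))<1$;
* if $h/\log n\to\infty$, then $m\sim\sqrt{5phL/3}$.

P r o o f. From $J'\le\frac23e^\theta$ and $J\ge e^{2\theta/3}$ we get $\iota'\ge1-e^{-\theta/3}>0$. At zero, $\eta\sim2\theta/3$ and $\iota\sim4\theta^2/15$. At infinity, $\eta\to1$ and $\iota\sim\theta$. Hence $h\min(\theta,\theta^2)\asymp I\ge pL\to\infty$, and $I/\theta\asymp h\min(1,\theta)\to\infty$. Thus $\iota(\theta)\sim pL/h$, which gives the remaining claims. □

We divide responses and coefficients by $b=h/(nf_0)$, keeping the notation $\beta,\rho,T_v,v(\beta)$. The observations $(x_i,y_i)$ then have mean measure $h\phi\nu$, where
$$\nu=\mu\otimes\text{Lebesgue},\qquad\phi(y)=f(by)/f_0\le1.\tag{9}$$
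Let $P_a$ be the law of a Poisson process $\Pi$ with intensity $ha\nu$. We work mainly with $P_\phi$ and return to the sample at the end. Under $P_1$ the field $\rho$ is stationary, because the shears $(x,y)\mapsto(x,y+x^{\mathrm T}\beta)$ preserve $\nu$.

Put
$$\sigma=e^{-\theta},\quad u=\frac{1-\eta}2,\quad\lambda=\frac\theta{u^2},\quad\psi(r)=\lambda(u^2-r^2)_+,\quad s_*=\frac m{2\lambda},\quad w=I+m.$$
Direct integration, by parts for the third identity, gives
$$\int_{-u}^ue^\psi=1,\quad h\int(e^\psi-1)=m,\quad h\int_{-u}^ur^2e^\psi=s_*,\quad h\int\psi e^\psi=h\theta-\frac m2=w.\tag{10}$$
Since $J\asymp e^\theta/\sqrt{1+\theta}$, we also have, uniformly in $\theta$,
$$u\asymp\sigma\sqrt{1+\theta},\quad\lambda\sigma^2\asymp\eta,\quad s_*\asymp h\sigma^2,\quad\int_{-2u}^{2u}e^{\psi(r)+|r|/\sigma}dr\le C.\tag{11}$$
Let $K(\beta)=\sum_i\psi(r_i(\beta))$. By (3), $\lambda\rho\ge h\theta-K$, so
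$$\rho(\beta)\le s_*+t/\lambda\quad\Longrightarrow\quad K(\beta)\ge w-t.\tag{12}$$

Tile $R^p$ by closed cubes of side $\delta=\sigma/\ell$, called *cells*. For a cell $U$ with centre $\beta_U$, write $r=y-x^{\mathrm T}\beta_U$ and
$$\psi_U=\psi(r),\qquad\tau_U=\sqrt{\kappa m}\,b\beta_U,\qquad S_U=\{(x,y):|r|\le1+2B\}.$$
We call $S_U$ the *band* of $U$. Note that $b^2m=f_0^{-2}e^{-2L}\sqrt\ell\to0$. On the scale of $\tau$, a cell has volume
$$V=(\sqrt{\kappa m}\,b\delta)^p\asymp e^{-I}\ell^{-3p/4}.$$

The *window* $\mathcal W$ is the union of the cells with $\|\tau_U\|^2\le\ell^{7/8}$. It has $e^{I+o(\ell)}$ cells. Call a quantity, or an event with that probability, *negligible* if it is $O(e^{-I-c\ell})$ for some $c>0$, uniformly in $U\subset\mathcal W$. Negligible terms sum to $o(1)$ over the window.

Taylor's formula gives, uniformly in $U\subset\mathcal W$,
$$m\log\phi=-\tfrac12(x^{\mathrm T}\tau_U)^2+o(1+\|\tau_U\|^2)\quad\text{on }S_U.\tag{13}$$
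Call $a$ *nearly flat* if $|a-1|\le C\ell^{7/8}/m$ on $S_U$. By (13), $\phi$ is nearly flat for every cell of the window.

**Lemma 1.** Let $\Omega_U$ be the oscillation of $K$ on $U$. Suppose that on $S_U$
$$|k-a_0(x)e^{\psi_U}|\le(\ell/m)e^{\psi_U}+k_1,\qquad0\le a_0\le1,\qquad k_1\ge0,\qquad\int k_1\,d\nu\le\sigma/m.$$
Then $\mathsf E_ke^{4\Omega_U}\le C$.

P r o o f. Put $q=p+1$. By Morrey's inequality, $\Omega_U\le C\delta\sum_j\|\partial_jK\|_q$, where the norm refers to the uniform distribution on $U$. The function $z\mapsto\exp\max(z^{1/q},q)$ is convex. By Jensen's inequality it therefore suffices to bound $\mathsf E_k\exp(\pm t\delta\,\partial_jK(\gamma))$ for fixed $t$, uniformly in $\gamma\in U$.

The logarithm of this expectation is $h\int(e^g-1)k\,d\nu$. Here $g=\mp t\delta x_j\psi'(r-d)$ and $d=x^{\mathrm T}(\gamma-\beta_U)=O(\delta)$. By (11),
$$|g|\le\bar g(r):=C\frac\eta\ell\Big(1+\frac{|r|}\sigma\Big)\mathbf 1\{|r|\le2u\},\qquad\int\bar g^{\,i}e^{\bar g+\psi}dr\le C\Big(\frac\eta\ell\Big)^i\quad(i=1,2).$$
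As $\int\psi'e^\psi=0$, we have
$$\int\psi'(r-d)e^{\psi(r)}dr=\int\psi'(r)\big(e^{\psi(r+d)}-e^{\psi(r)}\big)dr,$$
and $|\psi(r+d)-\psi(r)|\le\bar g(r)$. Consequently both $h\int ga_0e^{\psi_U}d\nu$ and $h\int(e^g-1-g)a_0e^{\psi_U}d\nu$ are $O(h\eta^2/\ell^2)=O(1)$.

The term $(\ell/m)e^{\psi_U}$ contributes at most $Ch(\ell/m)(\eta/\ell)=C$. Since $\bar ge^{\bar g}\le C\eta/\sigma$, the term $k_1$ also contributes at most $C$. □

Let $P_a^U$ be $P_a$ tilted by $e^{K(\beta_U)}$. It is the Poisson law with intensity $hae^{\psi_U}\nu$. Suppose that $a$ is nearly flat, or that $a=a_0(x)\le1$. Lemma 1 and the Cauchy–Schwarz inequality give, for every event $A$ and every real $t$,
$$P_a\big(\sup_UK\ge w-t,\ A\big)\le Ce^{t-w}\,\mathsf E_ae^{K(\beta_U)}\,P_a^U(A)^{1/2}.\tag{14}$$
For nearly flat $a$ we have $\mathsf E_ae^{K(\beta_U)}=e^{m+o(\ell)}$.

Put $\bar s=s_*+\ell^{3/4}/\lambda$. A point $\gamma$ is *low* if $\rho(\gamma)\le\bar s$, and a cell is low if it contains such a point. For nearly flat $a$, (12) and (14) have two consequences:

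* If $P^U_a(A)\le e^{-c\ell}$, then $A\cap\{U\text{ low}\}$ is negligible.
* The event $\{\min_U\rho\le\bar s/2\}$ is negligible.

We shall also use the bound $P(N\ge k)\le(e\,\mathsf EN/k)^k$ for a Poisson variable $N$.

**Lemma 2.** With probability tending to one there is no low point outside $\mathcal W$. This holds under $P_\phi$ and for the original sample.

P r o o f. Adding observations can only decrease $\rho$, and a Poisson variable with mean $n$ is at least $n$ with probability exceeding $1/3$. So it suffices to treat $P_\phi$.

For a cell outside the window put $a_0(x)=\sup_{|r|\le1+2B}\phi(x^{\mathrm T}\beta_U+r)$ and $\bar a=\int a_0\,d\mu$. Over these cells $\|\beta_U\|\to\infty$ uniformly. From (4), the assumptions on $f$ and the bound $f(y)\le1/(2|y|)$, we get
$$1-\bar a\ge c\min(\|b\beta_U\|^2,1),\qquad\bar a\le C\|b\beta_U\|^{-1/2}.$$

The event $\{\sup_UK\ge w-\ell^{3/4}\}$ is increasing and depends only on the band, so we may replace $\phi$ by $a_0$. Since $\psi\le\theta$ and $w\ge\frac23h\theta$, this event requires at least $h/2$ observations with $|r|\le2u$. Under the tilted law their mean number is at most $2h\bar a$. Thus (14) gives
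$$P_\phi(U\text{ low})\le C\exp\{-I+\ell^{3/4}-m(1-\bar a)\}\min\{1,(4e\bar a)^{h/4}\}.$$
The sum over cells with $\|b\beta_U\|\le1$ is at most $C\ell^p\exp(\ell^{3/4}-c\ell^{7/8})$. The sum over the other cells is at most $Cm^{2p}\exp(\ell^{3/4}-cm)$. Both tend to zero. □

**Lemma 3.** Let $a$ be nearly flat and $0<\varepsilon\le\frac12$. The event that $U$ is low and $\sup_{\gamma\in U}|v(\gamma)-u|>\varepsilon\eta$ is negligible under $P_a$.

P r o o f. Let $N_v(\gamma)$ count the residuals with $|r_i(\gamma)|\le v$. For $0\le v\le1$ and $\gamma\in U$, its mean under $P^U_a$ is
$$2hv+h\int_{|r-d|\le v}(e^{\psi_U}-1)\,d\nu+o(m),\qquad d=x^{\mathrm T}(\gamma-\beta_U).$$
The middle term is at most $m$. For $v\ge u$ it is at least $m(1-C\delta/u)$, because $\psi$ decreases in $|r|$.

As $2hu+m=h$, the mean exceeds $h+\varepsilon m$ at $v=u+\varepsilon\eta$. It is below $h-\varepsilon m$ at $v=u-\varepsilon\eta$, if this number is nonnegative. By Lemma A.1(ii), a deviation of size $\varepsilon m$ anywhere in $U$ has tilted probability at most $Ce^{-cm^2/h}=Ce^{-c\ell}$. □

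Let $E_U=\{v(\beta_U)\le1\}$. This event depends only on the band, and its failure in a low cell is negligible. On $E_U$, for $\|\gamma-\beta_U\|\le1$, we have $v(\gamma)\le1+B$, and $\rho(\gamma)$ is determined by the observations in $S_U$.

Call $\gamma$ a *pit* if it minimizes $\rho$ on the ball with centre $\gamma$ and radius $\sqrt{\rho(\gamma)/h}$. This notion is invariant under shears and changes of scale. By (10) and (11), the radius of a pit with value in $[s_*/4,2s_*]$ lies between $c_1\sigma$ and $3/4$, for some constant $c_1>0$. A cube of side at most $2\delta$ therefore a.s. contains at most one such pit.

**Lemma 4.** Let $\varepsilon_0>0$ be small enough, and put $R=\exp(\varepsilon_0\ell+10\theta)$. Under $P_\phi$ and under $P_1$ the following event is negligible: $U$ is low, and so is some $U'\subset\mathcal W$ with $c_1\sigma/4\le\|\beta_{U'}-\beta_U\|\le R$.

P r o o f. The function $\xi=e^{\psi/2}-1$ is symmetric and unimodal, so $\int(\xi(r)-\xi(r-d))^2dr$ is nondecreasing in $|d|$. By (11), $-\xi'\ge c\eta\sigma^{-3/2}$ on an interval of length $c\sigma$. Hence the integral is at least $c\eta^2$ when $|d|\ge c_1\sigma/(8C_0)$. By (4), $d=x^{\mathrm T}(\beta_{U'}-\beta_U)$ satisfies this inequality with $\mu$-probability at least $\frac12$.

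Write $K_1=K(\beta_U)$ and $K_2=K(\beta_{U'})$. Then
$$\log\mathsf Ee^{(K_1+K_2)/2}\le m-\frac h2\int\big(e^{\psi_U/2}-e^{\psi_{U'}/2}\big)^2d\nu\le m-c\ell.$$
Hölder's inequality and Lemma 1 now give
$$P(U,U'\text{ low})\le e^{\ell^{3/4}-w}\big(\mathsf Ee^{(K_1+K_2)/2}\big)^{1/2}\big(\mathsf Ee^{K_1+2\Omega_U}\,\mathsf Ee^{K_2+2\Omega_{U'}}\big)^{1/4}\le e^{-I-c_2\ell}.$$
Put $D=\|\beta_{U'}-\beta_U\|/\sigma$. If $\varepsilon_0\le c_2/(24p)$, the sum over cells with $D\le e^{12\varepsilon_0\ell}$ is negligible.

The remaining cells satisfy $e^{12\varepsilon_0\ell}<D\le e^{\varepsilon_0\ell+11\theta}$, which forces $\sigma\le D^{-1/12}$. If $U'$ is low, at least $h/2$ observations have $|r_i(\beta_{U'})|\le C\sigma$. By (4) and (11), their mean number under the tilt at $U$ is at most
$$Ch\sigma+Ch\int(e^{\psi(r)}-1)\frac{|r|+\sigma}{D\sigma}\,dr\le Ch(\sigma+D^{-1})\le ChD^{-1/12}.$$
By (14),
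$$P(U,U'\text{ low})\le e^{-I+o(\ell)}(CD^{-1/12})^{h/4}\le e^{-I+o(\ell)}D^{-2p}.$$
The sum of $D^{-2p}$ over these cells is at most $C\ell^pe^{-12p\varepsilon_0\ell}$, which completes the proof. □

Call $s$ *admissible* if $\lambda|s-s_*|\le\ell^{3/4}$; then $s\sim s_*$. Let $A_U(s)$ be the event that $U$ contains a pit with value in $(s/2,s]$. By stationarity, $\pi(s)=P_1(A_U(s))$ does not depend on $U$. We do not need the exact asymptotics of $\pi(s)$, only the effect of small changes of the intensity.

**Lemma 5.** Fix $\varepsilon>0$ and $z\in R$. Uniformly in admissible $s$ and in $U\subset\mathcal W$, up to negligible additive terms,
$$P_\phi(A_U(s))=\pi(s)\exp\{-\tfrac12\|\tau_U\|^2\pm\varepsilon(1+\|\tau_U\|^2)\},\tag{15}$$
$$\pi(se^{2z/m})=\pi(s)e^{z\pm\varepsilon}.\tag{16}$$
Here the two signs give an upper and a lower bound.

P r o o f. Suppose that $\zeta=m\log a$ satisfies $|\zeta|\le M$ on $S_U$, where $1\le M\le C\ell^{7/8}$. The log-likelihood ratio of $P_a$ to $P_1$ on the band is
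$$\Lambda=\frac1m\sum_{\Pi\cap S_U}\zeta-h\int_{S_U}(e^{\zeta/m}-1)\,d\nu.$$
Under both $P_1^U$ and $P_a^U$ its mean is
$$\bar\zeta+O(M^2/\ell)=\bar\zeta+o(M),\qquad\text{where }\bar\zeta=\frac hm\int\zeta\,(e^{\psi_U}-1)\,d\nu.$$
Its variance is at most $CM^2/\ell$, and its summands are bounded by $M/m$. By Bernstein's inequality, $|\Lambda-\bar\zeta|>\varepsilon M$ has probability at most $e^{-c\ell}$ under either tilted law.

Thus, under both $P_1$ and $P_a$, we lose a negligible amount by replacing $A_U(s)$ with
$$A_U(s)\cap E_U\cap\{|\Lambda-\bar\zeta|\le\varepsilon M\}.$$
This event depends only on the band. Multiplication by $e^{O(M)}$ preserves negligibility. Therefore $P_a(A_U(s))=\pi(s)e^{\bar\zeta\pm\varepsilon M}$ up to negligible terms.

Take $a=\phi$ and $M=C(1+\|\tau_U\|^2)$. By (10) and (13), $\bar\zeta=-\frac12\|\tau_U\|^2+o(M)$. Since $\varepsilon$ is arbitrary, (15) follows.

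Next take $a=e^{z/m}$, so that $\bar\zeta=z$. The map $y\mapsto ay$ carries $P_a$ to $P_1$. It maps pits in $U$ to pits in $aU$ and multiplies their values by $a^2$. Under $P_1$ the mean number of such pits in a cube is proportional to its volume. Hence $P_a(A_U(s))=a^p\pi(a^2s)$, and (16) follows because $a^p\to1$. □

**Lemma 6.** There is $s_n$ with $\lambda|s_n-s_*|=O(\ell^{2/3})$ and $\pi(s_n)=\varphi_p(0)V$, where $\varphi_p$ is the standard normal density on $R^p$.

P r o o f. The function $\pi$ is continuous. By (14), $\pi(s_*-\ell^{2/3}/\lambda)=o(V)$. It remains to find a level in the stated range at which $\pi\ge e^{-I}$.

Take a cell $U$ containing the origin, write $\beta=\beta_U$, and put
$$F=\{|K(\beta)-w|\le\ell^{2/3},\ \ \lambda\rho(\beta)-h\theta+K(\beta)\le\ell^{2/3}\}.$$
We claim that $P_1^U(F)\ge c\ell^{-1/2}$. Under $P^U_1$, the count $N_u(\beta)$ is Poisson with mean $h$. Concavity in $v^2$ of the expression in (3) gives
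$$0\le\lambda\rho(\beta)-h\theta+K(\beta)\le\lambda\,|N_u(\beta)-h|\,|v(\beta)^2-u^2|.\tag{17}$$

If $\theta\le1$, then $K(\beta)$ has mean $w$ and variance at most $h\theta^2\le C\ell$. The absolute residuals form a Poisson process of intensity at least $2h$, so $v(\beta)-u=O_p(h^{-1/2})$. Hence (17) is $O_p(1)$, and $P^U_1(F)\to1$.

If $\theta>1$, then $\ell\asymp h$, and $N_u(\beta)=h$ has probability at least $c\ell^{-1/2}$. Given this event, (17) vanishes and $K(\beta)$ is a sum of $h$ i.i.d. terms. By (10) and (11), it has mean $w$ and variance $O(h)$. Chebyshev's inequality proves the claim.

Put $s'=s_*+2\ell^{2/3}/\lambda$. On $F$ we have $\rho(\beta)\le s'$. Undoing the tilt gives
$$P_1(\rho(\beta)\le s')\ge c\ell^{-1/2}e^{-I-\ell^{2/3}}.$$
On this event, outside the negligible event of Lemma 4, the minimizer of $\rho$ over $\|\gamma-\beta\|\le2$ lies within $c_1\sigma/2$ of $\beta$. It is thus a pit in one of $O(\ell^p)$ cells. Values below $s'/2$ are negligible, so $\pi(s')\ge e^{-I-2\ell^{2/3}}$.

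By (16), $\pi(se^{2/m})\ge2\pi(s)$ whenever $s$ is admissible and $\pi(s)\ge e^{-I-2\ell^{2/3}}$. Each such step increases $\lambda s$ by $1+o(1)$. After $\lceil3\ell^{2/3}\rceil$ steps from $s'$ we reach $\pi\ge e^{-I}$. □

The next lemma deals with the crossing of bands. For a given $U$, let $\Pi^*$ be obtained from $\Pi$ by replacing its points in $S_U$ by an independent copy. Then $\Pi^*$ has law $P_\phi$ and is independent of $\Pi\cap S_U$. A superscript star denotes quantities computed from $\Pi^*$.

**Lemma 7.** Let $\varepsilon_0$ be small enough and $\varepsilon>0$. Under $P_\phi$, outside a negligible event, if $U$ is low then every $U'\subset\mathcal W$ satisfies:

(i) if $\|\beta_{U'}-\beta_U\|\le R$, then $U'$ is not low for $\rho^*$;

(ii) if $\|\beta_{U'}-\beta_U\|>R$ and $U'$ is low for $\rho$ or for $\rho^*$, then $\lambda\sup_{U'}|\rho-\rho^*|\le\varepsilon$.

P r o o f. The variable $\sup_UK$ is independent of $\Pi^*$. By (12) and (14), the probability that $U$ is low and (i) fails is at most $C(R/\delta)^pe^{-2I+o(\ell)}$. This is negligible for small $\varepsilon_0$, since $I\ge c\ell$ and $\theta=o(I)$.

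For (ii), fix $U'$ and put $O=S_U\cap S_{U'}$. By (4), $\nu(O)\le C/R$. Tilt the joint law of $(\Pi,\Pi^*)$ by $\exp\{K(\beta_U)+K(\beta_{U'})\}$ to treat the case where $U'$ is low for $\rho$. For the other case tilt by $\exp\{K(\beta_U)+K^*(\beta_{U'})\}$. In both cases the normalizing constant is at most
$$\exp\Big\{2m+h\int(e^{\psi_U}-1)(e^{\psi_{U'}}-1)\,d\nu\Big\}\le\exp\{2m+C\ell e^{2\theta}/R\}\le Ce^{2m}.$$

After either tilt, $\Pi$ and $\Pi^*$ are Poisson processes with the following intensities:

* on $O$, both lie between $h\phi$ and $h\phi e^{2\theta}$;
* on $S_{U'}\setminus O$, both equal $h\phi e^{\psi_{U'}}$;
* on $S_U\setminus O$, that of $\Pi$ equals $h\phi e^{\psi_U}$.

Lemma 1 applies to both cells with $k_1=(e^{2\theta}-1)\mathbf 1_O$, because $\int k_1d\nu\le C\eta e^{2\theta}/R\le\sigma/m$. As in (14), the probability that $U$ is low and (ii) fails at $U'$ is in each case at most
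$$Ce^{-2I+2\ell^{3/4}}\,P^{\rm tilt}\big(\lambda\sup_{U'}|\rho-\rho^*|>\varepsilon\big)^{1/2}.\tag{18}$$

Under the tilted law, $E_{U'}$ holds for both processes except with probability $e^{-ch}$. When it does, (3) gives
$$\sup_{U'}|\rho-\rho^*|\le\Xi:=\sup_{\gamma\in U',\ v\le1+B}|T_v(\gamma)-T^*_v(\gamma)|.$$
Only points in $O$ contribute to $\Xi$. Apply Lemma A.1(i) to each process on $O$, and add the difference of their means. Since $\lambda\le C\eta e^{2\theta}$, we obtain
$$\lambda\,\mathsf E^{\rm tilt}\Xi\le C\eta e^{2\theta}\Big(\sqrt{he^{2\theta}/R}+h\eta e^{2\theta}/R\Big)=C\Big(\sqrt{\ell e^{6\theta}/R}+\ell e^{4\theta}/R\Big)\le e^{-c\ell}.$$
By Markov's inequality, (18) is at most $e^{-2I-c\ell}$. Summation over the $e^{I+o(\ell)}$ cells $U'$ finishes the proof. □

**Theorem 2.** Let Assumptions $\mathcal A$ hold, $h\to\infty$ and $h=o(n^{4/5})$. With $m$ given by (8), the convergence (5) holds and $\hat m/m\to1$ in probability.

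P r o o f. We first work under $P_\phi$. Define the *level* of $\gamma$ as $\frac m2\log(\rho(\gamma)/s_n)$. Let $Z$ be the lowest level in $\mathcal W$, and let $\hat\tau$ be the value of $\tau_U$ for a cell where it is attained. Let $\Phi$ be the standard normal law on $R^p$, and let $A$ be a rectangle, possibly unbounded.

For $z_1<z_2$, let $B_U$ be the event that $E_U$ holds and $U$ contains a pit with level in $(z_1,z_2]$. This event depends only on $\Pi\cap S_U$. Up to a negligible term,
$$P(B_U)=P(A_U(s_ne^{2z_2/m}))-P(A_U(s_ne^{2z_1/m})).$$
Apply Lemmas 5 and 6, pass from Riemann sums to integrals, and let $\varepsilon\downarrow0$. This yields
$$\sum_{U\subset\mathcal W,\ \tau_U\in A}P(B_U)\to(e^{z_2}-e^{z_1})\Phi(A).\tag{19}$$
By Lemma 2, apart from an event of probability $o(1)$, a low minimizer over $\mathcal W$ is the global minimizer and hence a pit. The same summation therefore gives $\limsup P(Z\le z)\le e^z$.

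Suppose that $B_U$ occurs, and discard the negligible events of Lemmas 4 and 7. By Lemma 4 and the definition of a pit, the pit in $U$ has no competitor in the window cells whose centres lie within $R$ of $\beta_U$. At bounded levels, a small change of $\lambda\rho$ changes the level by asymptotically the same amount. Lemma 7, used with $\varepsilon/2$, therefore shows that:

* if $Z^*>z_2+\varepsilon$, the pit minimizes $\rho$ over $\mathcal W$;
* if $Z^*\le z_1-\varepsilon$, it does not.

Now $Z^*$ is independent of $B_U$ and is distributed as $Z$. With $\Delta=(e^{z_2}-e^{z_1})\Phi(A)$, (19) gives
$$\Delta\,P(Z>z_2+\varepsilon)-o(1)\le P(\hat\tau\in A,\ z_1<Z\le z_2)\le\Delta\,P(Z>z_1-\varepsilon)+o(1).$$

Take a subsequence along which $P(Z>z)$ converges to a monotone function $\bar G(z)$ at its continuity points. Subdividing $(z_1,z_2]$ and letting the mesh and $\varepsilon$ tend to zero, we get
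$$P(\hat\tau\in A,\ z_1<Z\le z_2)\to\Phi(A)\int_{z_1}^{z_2}e^z\bar G(z)\,dz.$$
For $A=R^p$ this says $\bar G'=-e^z\bar G$. Also $\bar G(-\infty)=1$, so $\bar G(z)=\exp(-e^z)$. The limit does not depend on the subsequence. Thus $Z$ is tight and $\hat\tau\to_{\mathcal D}\Phi$.

We return to the sample. Put $\varepsilon_n=m^{-1/32}$. An observation falls in the strip $|by|\le\varepsilon_n$ with probability $o(1)$. The binomial and Poisson numbers of observations in the strip are therefore at total variation distance $o(1)$ [3]. So the two processes can be coupled to agree on the strip with probability tending to one.

On $\mathcal W$ we have $|bx^{\mathrm T}\gamma|\le Cm^{-1/16}=o(\varepsilon_n)$. Since $b=o(\varepsilon_n)$, more than $h$ observations satisfy $|by|\le\varepsilon_n/3$ with probability tending to one. Then $\rho$ and $v$ on $\mathcal W$ are determined by the strip, and they coincide for the two processes. Lemma 2 and the tightness of $Z$ identify the minimizer over $\mathcal W$ with the rescaled LTS estimator. Cells have diameter $o(1)$ on the scale of $\tau$, so (5) follows.

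Finally, Lemma 3 gives $\hat v:=\hat u/b=u+o_p(\eta)$. Hence
$$\hat m=h-2h\hat v\phi(\hat v)=m+o_p(m)+O_p(hb^2),$$
and $hb^2/m=b^2m/\ell\to0$. □

## LIMIT DISTRIBUTIONS FROM $n^{4/5}$ UPWARDS

Let $\mathbb G$ be the continuous centred Gaussian field on $R^p$ with covariance
$$\mathsf E\,\mathbb G(t)\mathbb G(t')=\iint\big(\tfrac14-(y-x^{\mathrm T}t)^2\big)_+\big(\tfrac14-(y-x^{\mathrm T}t')^2\big)_+\,dy\,\mu(dx).$$

**Theorem 3.** Let Assumptions $\mathcal A$ hold, $h=o(n)$ and $\chi_n=\kappa h^{5/2}/(f_0n)^2\to\chi\in(0,\infty]$.

(i) If $\chi<\infty$, then $(nf_0/h)(\tilde\beta-\beta^0)$ converges in distribution to the a.s. unique minimizer of $\chi\,t^{\mathrm T}Qt/12-\mathbb G(t)$.

(ii) If $\chi=\infty$, then (5) holds with $m=\kappa h^3/(12f_0^2n^2)$, and $\hat m/m\to1$ in probability.

P r o o f. Use the scale (9) for the original sample, so that $\chi_n=\kappa b^2\sqrt h$. Write $\hat\beta=\tilde\beta/b$. By Lemma A.1(i), uniformly in bounded $\beta$ and in $v\le1$,
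$$N_v(\beta)=2hv-h\kappa b^2\big(v^3/3+v\|\beta\|^2+o(1)\big)+O_p(\sqrt h).\tag{20}$$
Hence $v(\beta)\to\frac12$ in probability, uniformly on compact sets. With $M_v(\beta)=T_v(0)-T_v(\beta)$, (3) gives
$$M_{v(0)}(\beta)\le\rho(\beta)-\rho(0)\le M_{v(\beta)}(\beta).\tag{21}$$

Let $v\in[\frac14,1]$. The function $t\mapsto\int(v^2-r^2)_+\phi(t+r)\,dr$ is symmetric and unimodal. Its second derivative is $-\frac43v^3\kappa b^2(1+o(1))$ as $b\to0$ and $bt\to0$. Together with (4), this gives
$$\mathsf EM_v(\beta)\ge ch\min(\|b\beta\|^2,1),\qquad\mathsf EM_v(\beta)=\tfrac23v^3\chi_n\sqrt h\,\|\beta\|^2(1+o(1)).$$
The first relation holds everywhere and the second uniformly on compact sets.

For $\|\beta\|\le t$, the summands of $M_v(\beta)$ have envelope $C\min(t,1)\mathbf 1\{|y|\le1+Bt\}$. Lemma A.1(i) gives
$$\mathsf E\sup_{v,\ \|\beta\|\le t}|M_v(\beta)-\mathsf EM_v(\beta)|\le C\min(t\sqrt h,\sqrt n).$$
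By (21), $M_{v(0)}(\hat\beta)\le0$. Restrict to the event $v(0)\in[\frac14,1]$ and apply Markov's inequality. The probability of $\|b\hat\beta\|\ge1$ is $O(\sqrt n/h)=o(1)$. The probability that $\|b\hat\beta\|<1$ and $2^j\le\chi_n\|\hat\beta\|\le2^{j+1}$ is $O(2^{-j})$. Thus $\chi_n\hat\beta=O_p(1)$.

(i) On compact sets, the summands of $T_v(\beta)$ are Lipschitz in $(v,\beta)$ and supported in a bounded strip. By [15, Theorem 2.11.22], $h^{-1/2}(T_v-\mathsf ET_v)$ converges weakly there to a continuous Gaussian field, which equals $\mathbb G$ at $v=\frac12$. By (21), $h^{-1/2}(\rho(t)-\rho(0))$ converges weakly on compact sets to
$$\chi\|t\|^2/12-\mathbb G(t)+\mathbb G(0).$$
The field $\mathbb G$ is stationary, so it is a.s. $o(\|t\|^2)$ at infinity and a minimizer exists. Its increments are nondegenerate, so the minimizer is unique [10, Lemma 2.6]. The argmax theorem [15, Theorem 3.2.2] proves (i).

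(ii) Let $t$ be bounded and $|v-\frac12|\le\varepsilon_n$, where $\varepsilon_n\to0$ sufficiently slowly. A summand of $\chi_nM_v(t/\chi_n)$ differs from $-2y\,x^{\mathrm T}t\,\mathbf 1\{|y|\le\frac12\}$ by at most
$$C\chi_n^{-1}\mathbf 1\{|y|\le1\}+C\,\mathbf 1\big\{\big||y|-\tfrac12\big|\le\varepsilon_n+C/\chi_n\big\}.$$
Lemma A.1(i) and (21) give, uniformly on compact sets,
$$\chi_nh^{-1/2}\big(\rho(t/\chi_n)-\rho(0)\big)=\|t\|^2/12-t^{\mathrm T}\xi_n+o_p(1),$$
where $\xi_n=2h^{-1/2}\sum_ix_iy_i\mathbf 1\{|y_i|\le\frac12\}\to_{\mathcal D}N(0,I_p/3)$. Therefore $\chi_n\hat\beta=6\xi_n+o_p(1)$. Since $\chi_n^2=12\kappa mb^2$, this is (5).

Finally, $m=h\kappa b^2/12$ and $\sqrt h=o(m)$. For $\hat v=v(\hat\beta)$, (20) gives $h-2h\hat v=-m/2+o_p(m)$. Also $2h\hat v(1-\phi(\hat v))=3m/2+o_p(m)$. The two left-hand sides add up to $\hat m$. □

## CONSISTENCY AND COMPARISON WITH LEAST SQUARES

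We can now answer the question of the introduction.

**Theorem 4.** Let Assumptions $\mathcal A$ hold and $p<h=o(n)$.

(i) The estimator $\tilde\beta^{(\mathrm{LTS},n,h)}$ converges in probability to $\beta^0$ if and only if $h\to\infty$.

(ii) Let the errors be normal, and let $\hat\beta^{(\mathrm{LS},h)}$ be the least squares estimator from the first $h$ observations. The Prokhorov distance between the laws of
$$\sqrt h\,(\tilde\beta^{(\mathrm{LTS},n,h)}-\beta^0)\quad\text{and}\quad\sqrt h\,(\hat\beta^{(\mathrm{LS},h)}-\beta^0)$$
tends to zero if and only if $h=o(\log n)$.

P r o o f. Every subsequence has a further subsequence covered by one of Theorems 1–3. The limit in Theorem 1 has a density, while Theorems 2 and 3 imply consistency. This proves (i).

For (ii), note that the error variance is $1/\kappa$. Given the regressors, $\hat\beta^{(\mathrm{LS},h)}-\beta^0$ is centred normal with covariance $(\kappa\sum_{i\le h}x_ix_i^{\mathrm T})^{-1}$. Its unconditional density is therefore proportional to $g_h$, which settles the case of fixed $h$.

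If $h\to\infty$, then $\sqrt h(\hat\beta^{(\mathrm{LS},h)}-\beta^0)\to_{\mathcal D}N(0,Q^{-1}/\kappa)$. Where (5) holds, LTS has the same limit exactly when $m/h\to1$. By Assertion 1 and Theorem 3(ii), this means $h=o(\log n)$.

In the case of Theorem 3(i), the limit is nonzero with positive probability, since $\mathbb G$ has nondegenerate increments. As $h^{3/2}/n\to\infty$ there, $\sqrt h(\tilde\beta-\beta^0)$ is not tight. □

In the intermediate range, the effective sample size grows with the dimension. Irrelevant regressors therefore make the estimator more accurate.

**Corollary 1.** Let Assumptions $\mathcal A$ hold, $h/\log n\to\infty$ and $h=o(n^{4/5})$. Append a fixed number $k$ of artificial regressors, i.i.d. uniform on $[-1,1]$ and independent of the data. Then the asymptotic covariance of the LTS estimator of the original coefficients is multiplied by $\sqrt{p/(p+k)}$.

P r o o f. We check (4) for the extended vector $(x,z)$ and a unit vector $(a,a')$. The density of $z^{\mathrm T}a'$ is at most $C/\|a'\|$, which suffices if $\|a'\|\ge\frac12$. Otherwise $\|a\|\ge\frac12$, and
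$$P(|x^{\mathrm T}a+z^{\mathrm T}a'|\le t)\le\mu\{|x^{\mathrm T}a|\le t+\sqrt k\|a'\|\}\,\min(1,Ct/\|a'\|)\le Ct.$$
The new second moment matrix is block diagonal with first block $Q$. By Assertion 1, $m$ is asymptotically multiplied by $\sqrt{(p+k)/p}$. Theorem 2 gives the claim. □

**Remark 3.** These results concern the uncontaminated model (1) and make no claim about robustness for small $h$. Deterministic designs and dummy regressors are not covered. With dummy regressors, distant bands can share a fixed proportion of their observations, and the proof of Lemma 7 does not apply.

## APPENDIX

**Lemma A.1.** Let $\Pi$ be an i.i.d. sample or a Poisson process, with finite mean measure $\Gamma$. Let $\mathcal F$ be a pointwise measurable VC-subgraph class with envelope $F$, and put $D=\sup_{g\in\mathcal F}|\sum_\Pi g-\int g\,d\Gamma|$. With constants depending only on the VC index:

(i) $\mathsf ED\le C(\int F^2d\Gamma)^{1/2}$;

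(ii) if $F\le1$ and $\Gamma$ has total mass at most $N$, then $P(D>t)\le Ce^{-ct^2/N}$ for $0<t\le N$.

P r o o f. For a sample, (i) follows from [15, Theorems 2.6.7 and 2.14.1]. Part (ii) follows from (i) and the bounded differences inequality.

For a Poisson process, condition on the number $N'$ of points. The change of centring is at most $|N'-\mathsf EN'|\int F\,d\Gamma/\mathsf EN'$. Its mean is at most $(\int F^2d\Gamma)^{1/2}$, and the Poisson tail bound handles it in (ii). □

**Remark A.1.** In every class used above, the subgraphs are given by a fixed Boolean combination of polynomial inequalities of bounded degree, possibly after restriction to a fixed set. Their VC indices are therefore bounded in terms of $p$.

**Lemma A.2.** (Arratia, Goldstein and Gordon [2, Theorem 1]) Let $\xi_i$ be finitely many indicators. Suppose that each $\xi_i$ is independent of $\{\xi_j:j\notin\mathcal N_i\}$, where $i\in\mathcal N_i$. The total variation distance between the law of $\sum_i\xi_i$ and the Poisson law with the same mean is at most
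$$2\sum_i\sum_{j\in\mathcal N_i}\mathsf E\xi_i\,\mathsf E\xi_j+2\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\mathsf E\xi_i\xi_j.$$
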